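\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\sm}{sm}

\title{Distribution-free normal approximation for the\\ conditional Aalen--Johansen estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Berry--Esseen bound is established for the conditional Aalen--Johansen estimator, studentized by a truncated jackknife. It holds uniformly over non-explosive jump processes on a finite state space. No moment of the number of transitions is required, the estimator is not perturbed, and intermediate states may be arbitrarily rare. Apart from the smoothing bias, the bound has the optimal order up to logarithms. Simultaneous confidence bands with polynomially small coverage error are obtained under a first moment condition. Studentization is essential, since the estimator itself may have a non-Gaussian limit. The proofs rest on a deterministic inequality for the total leave-one-out influence on an empirical product integral, which does not involve the number of jumps.
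\end{abstract}

\section{Introduction}

Multi-state models describe life histories in medicine, insurance and reliability, and their state occupation probabilities are usually estimated by the method of \citet{AJ78}. Although derived for Markov processes, that method remains valid for other processes under entirely random censoring \citep{DS01,Ov19,NABM23}. This fact underlies landmark estimation \citep{PS18}, and the corresponding normal limit was obtained by \citet{Gl02} for a bounded number of transitions.

\citet{BF23} incorporated continuous covariates through kernel weights. Their conditional Aalen--Johansen estimator extends the survival estimator of \citet{Be81}, for which bootstrap bands are available \citep{VKV97}. Their main distributional result, Theorem~4.7, gives a Gaussian limit for a fixed law. It assumes locally bounded conditional moments of order greater than three for the transition counts, as well as smoothness of the mean counts in the covariate. It also concerns a perturbed estimator and a perturbed target, in which small at-risk probabilities are replaced by a positive constant.

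Later work has developed in several directions. Without covariates, \citet{Mao26} writes the Aalen--Johansen estimator exactly as an augmented inverse probability weighted estimator, and deduces asymptotic linearity when the cumulative rates are finite. Other augmented estimators are studied by \citet{MLR26}. \citet{BL26} replace kernels by forests. Their limit theory assumes finitely many covariate values, second moments and occupation probabilities bounded away from zero, and their bands concern the Markov case. The limit theorems for Aalen--Johansen estimators in this literature rely on the estimated transition matrices approaching a deterministic limit, and they do not quantify the error of the normal approximation.

This paper gives a normal approximation that needs no such limit. Let $J$ be the number of states, $\nu$ the expected number of observations in the kernel window, and $b$ a measure of the smoothing bias. We show that the unperturbed estimator, centered at the true occupation probability and divided by a truncated jackknife standard error, is within
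\[
C(\log\nu)^{J+3}\big(\nu^{-1/2}+\nu^{1/2}b\big)
\]
of the standard normal law in Kolmogorov distance. The constant depends only on $J$, on the weighted probability of remaining uncensored, and on the distance of the target from zero and one. The number of transitions may have any distribution. If its mean is at most a power of $\nu$, we also bound the coverage error of a band that is simultaneous over all times and states. To our knowledge, neither bound was available even without covariates.

These results cannot be reached through a central limit theorem with deterministic scaling. We exhibit a single law, covered by both theorems, under which the conditional Aalen--Johansen estimator has a scale mixture of normal laws as its limit. A few paths with many jumps can keep the estimated transition matrices random. Our main tool shows that only a few paths can have a large effect, and this is enough for Stein's method to apply with a random variance.

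Section~\ref{sec:est} defines the estimator and its standard error. Section~\ref{sec:stab} contains the deterministic stability theorem, and Section~\ref{sec:normal} the distributional results. The proofs are given in Appendices~\ref{app:A} to~\ref{app:C}, and Appendix~\ref{app:D} collects the probabilistic tools.

\section{Studentized conditional Aalen--Johansen estimator}\label{sec:est}

We first describe the model and the quantities that enter the error bounds. We then recall the estimator of \citet{BF23} and introduce its standard error.

\subsection{Setting}

Let $Z$ be a c\`adl\`ag process with values in $\{1,\dots,J\}$, let $X$ be a covariate in $\R^d$ with an arbitrary law, and let $R>0$ be a censoring time. The covariate is observed, and so is the path until censoring or absorption. Write $e(j)$ for the $j$th unit row vector. For a fixed regular conditional distribution, put
\[
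p(t|x)=\E[e(Z_t)\mid X=x].
\]
We fix $x$ and a horizon $\theta<\infty$, and denote by $N$ the number of jumps of $Z$ in $(0,\theta]$. For an array, $\|\cdot\|$ is the largest absolute entry and $\|\cdot\|_1$ the sum of the absolute entries.

Let $K:\R^d\to[0,1]$ be measurable and let $a>0$ be a bandwidth. For a sample of size $n$, set
\[
w=K\Big(\frac{x-X}{a}\Big),\qquad \nu=n\,\P(w>0),\qquad \E_x[\,\cdot\,]=\E[\,\cdot\mid w>0].
\]
Any bounded non-negative kernel can be scaled to this form without changing the estimator. Landmarking corresponds to $K=\1_{\{0\}}$. The following assumptions are in force throughout.

\begin{assumption}\label{ass:ind}
$R$ and $Z$ are conditionally independent given $X$.
\end{assumption}

\begin{assumption}\label{ass:follow}
It holds that $\nu\ge2$ and $\E_x[w\1_{\{R\ge\theta\}}]\ge\gamma$, where $0<\gamma<1/2$.
\end{assumption}

Assumption~\ref{ass:follow} is a quantitative form of the usual requirement that $\theta$ lie within the range of follow-up. The bias and the overall error level are measured by
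\begin{equation}\label{eq:b}
b=\E_x\Big[\sup_{s\le\theta}\big\|\E[e(Z_s)\mid w,R]-p(s|x)\big\|_1\Big],
\qquad
\varepsilon_n=\nu^{-1/2}+\nu^{1/2}b .
\end{equation}
Without covariates, and for landmarking, $b=0$. Assumption~\ref{ass:ind} is used only to bound $b$.

\subsection{Estimators}

Let $(X^i,Z^i,R^i)$, $i\le n$, be independent copies of $(X,Z,R)$, with weights $w_i$. Relabel the observations with positive weight as $1,\dots,m$, and put $W=\sum_iw_i$. With $N^i_{jk}$ counting the jumps of $Z^i$ from $j$ to $k\ne j$, and with $0/0=0$, let
\[
Y_j(s)=\sum_i w_i\1_{\{R^i\ge s,\,Z^i_{s-}=j\}},\qquad
\hat\Lambda_{jk}(\mathrm ds)=\frac{\sum_i w_i\1_{\{R^i\ge s\}}N^i_{jk}(\mathrm ds)}{Y_j(s)},
\]
and $\hat\Lambda_{jj}=-\sum_{k\ne j}\hat\Lambda_{jk}$. The conditional Aalen--Johansen estimator is
\[
\hat p(t)=\frac1W\sum_iw_ie(Z^i_0)\hat P(0,t),\qquad
\hat P(s,t)=\prod_{s<u\le t}\big(\mathrm{Id}+\hat\Lambda(\{u\})\big).
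\]
The product is a finite, time-ordered product of stochastic matrices. Their rows at absorbing states are unit vectors, so censoring times after absorption need not be observed. A superscript $-i$ indicates that observation $i$ has been deleted.

\begin{definition}
Let $\Delta_{ij}(t)$ be the point of the interval $[-w_i\log(m)/W,\,w_i\log(m)/W]$ nearest to
\[
(1-w_i/W)\big(\hat p_j(t)-\hat p^{-i}_j(t)\big).
\]
The \emph{truncated jackknife variance} is $\hat\sigma_j^2(t)=\sum_i\Delta_{ij}(t)^2$. For $0<\alpha<1$, the \emph{critical value} $\hat q_\alpha$ is the conditional $\alpha$-quantile, given the data, of
\[
\sup_{t\le\theta}\max_j\Big|\sum_iG_i\Delta_{ij}(t)\Big|,
\]
where the $G_i$ are standard normal and independent of each other and of the data.
\end{definition}

Statistics that are undefined because $m<2$ or $\hat\sigma_j(t)=0$ are set to zero.

\section{Uniform stability}\label{sec:stab}

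The usual continuity bounds for product integrals involve the variation of the integrator \citep{GJ90}, over which we have no control. In this section we bound the effect of deletions using only the number of states and the censoring pattern. All statements are deterministic.

The starting point is geometric. Let $\mathcal C_k$ be the set of functions on $\{0,\dots,M\}$, $M\ge2$, that are minima of at most $k$ affine functions.

\begin{proposition}[Monotone sequences of polygons]\label{prop:chain}
If $\varphi_0\ge\dots\ge\varphi_q$ belong to $\mathcal C_{J+1}$, then
\[
\sum_{u=1}^q\|\varphi_{u-1}-\varphi_u\|\le C_J(\log M)^{J}\|\varphi_0-\varphi_q\|,
\]
where $C_J$ denotes a constant depending only on $J$.
\end{proposition}

An \emph{averaging operator} on $\R^m$ is specified by at most $J$ disjoint subsets of $\{1,\dots,m\}$, called blocks. It replaces the coordinates in each block by their $w$-weighted mean, and all other coordinates by zero. Write $\|v\|_w=\sum_iw_i|v^i|$.

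\begin{proposition}[Repeated averaging]\label{prop:avg}
Let $m\ge2$, $v_0=0$ and $v_u=A_uv_{u-1}+g_u$ for $1\le u\le q$, where the $A_u$ are averaging operators and $g_u\ge0$. Then
\[
\sum_{u=1}^q\sum_{i=1}^mw_i^2|v^i_u-v^i_{u-1}|\le C_J(\log m)^J\sum_{u=1}^q\|g_u\|_w .
\]
\end{proposition}

This is essentially a variation bound for martingales with boundedly many values at each time. Crossing properties of such martingales were studied by \citet{So08} and \citet{GS09}, and bounds on total movement in averaging systems by \citet{Ch11}.

To state the consequence for product integrals, define
\begin{gather*}
d_i(s)=\sup_{s\le t\le\theta}\big\|(\hat P-\hat P^{-i})(s,t)\big\|,\qquad
\bar d_i(t)=\sup_{s\le t}\frac1m\sum_{l:R^l\ge\theta}w_l\big\|e(Z^l_s)(\hat P-\hat P^{-i})(s,t)\big\|_1,\\
H=1+\sum_{l:R^l<\theta}\frac{w_l}{Y_{j_l}(R^l)},\qquad j_l=Z^l_{R^l-}.
\end{gather*}

\begin{theorem}[Total leave-one-out influence]\label{thm:stab}
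For every sample with $m\ge2$ and all $s,t\in[0,\theta]$,
\[
\sum_{i=1}^mw_i\big(d_i(s)+\bar d_i(t)\big)\le C_J(\log m)^JH .
\]
\end{theorem}

For example, take unit weights and no censoring. One deletion may change $\hat P(s,t)$ by an amount of order one. Yet the changes caused by all $m$ deletions add up to $O((\log m)^J)$, however often the paths jump and however small the risk sets become.

\section{Asymptotic normality}\label{sec:normal}

Subsection~\ref{sub:prelim} bounds the bias and shows why a random normalization is needed. Subsection~\ref{sub:BE} contains the main theorem, and Subsection~\ref{sub:band} its counterpart for the whole time interval.

\subsection{Preliminaries}\label{sub:prelim}

The bias can be controlled without any reference to transition rates.

\begin{proposition}[Bias]\label{prop:bias}
Suppose that $K$ vanishes outside the unit ball and that one of the following holds for all $s\le\theta$ and $|v|\le a$.
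\begin{enumerate}
\item[(a)] $0<\beta\le1$ and $\|p(s|x+v)-p(s|x)\|_1\le C_0|v|^\beta$.
\item[(b)] $1<\beta\le2$ and $\|p(s|x+v)-p(s|x)-D_sv\|_1\le C_0|v|^\beta$ for linear maps with $\|D_sv\|_1\le C_0|v|$. Moreover, $K$ is even, $X$ has a density $g$ with $g(x+v)\ge1/C_0$, and the measures $\mu_u=g(u)\P(R\in\cdot\mid X=u)$ satisfy $\|\mu_{x+v}-\mu_{x-v}\|_{\mathrm{TV}}\le C_0|v|^{\beta-1}$.
\end{enumerate}
Then $b\le Ca^\beta$, where $C$ depends only on $C_0$.
\end{proposition}

Even when there is no bias, the estimator need not be asymptotically normal.

\begin{proposition}[A non-Gaussian limit]\label{prop:mix}
Let $J=2$, $d=1$, $x=0$, $\theta=2$, $K=\1_{[-1,1]}$ and $a=n^{-1/2}$. There is a fixed law with $X$ uniform on $[-1,1]$, $R$ independent of $(X,Z)$, $\P(R\ge\theta)=1/2$ and $p\equiv(1/2,1/2)$, for which $\E[N^{5/4}]<\infty$, $\E_x[N]=O(\nu^{1/2})$ and
\[
\nu^{1/2}\big(\hat p_1(2)-\tfrac12\big)\overset{\mathcal D}{\to}
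e^{-1/4}\,\mathcal N(0,\tfrac14)+(1-e^{-1/4})\,\mathcal N(0,\tfrac12),
\]
the right-hand side being a mixture of distributions.
\end{proposition}

By convergence of types, no deterministic centering and scaling gives a non-degenerate normal limit in this model. Both theorems below nevertheless apply to it, with $b=0$.

\subsection{Berry--Esseen bound}\label{sub:BE}

Let $\Phi$ be the standard normal distribution function.

\begin{theorem}[Normal approximation of the conditional Aalen--Johansen estimator]\label{thm:BE}
Suppose that $t\le\theta$ and $\gamma\le p_j(t|x)\le1-\gamma$. Then
\[
\sup_{z\in\R}\bigg|\P\bigg(\frac{\hat p_j(t)-p_j(t|x)}{\hat\sigma_j(t)}\le z\bigg)-\Phi(z)\bigg|
\le C(\log\nu)^{J+3}\varepsilon_n,
\]
where $C$ depends only on $J$ and $\gamma$.
\end{theorem}

The law, the kernel, $x$ and $t$ may thus all vary with $n$, and the associated confidence intervals are valid uniformly. Only the probability being estimated is bounded away from zero and one. The others may vanish, and the cumulative transition rates may be infinite.

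\begin{remark}
The order $\nu^{-1/2}$ cannot be improved. With unit weights, constant uncensored paths, $p_j=1/2$ and $n$ even, the statistic has an atom at zero of order $n^{-1/2}$. We do not know whether the logarithms can be removed, and the constants are not intended for numerical use.
\end{remark}

\begin{remark}
If $\nu$ is of order $na^d$, Proposition~\ref{prop:bias} gives
\[
\varepsilon_n=O\big((na^d)^{-1/2}+(na^{d+2\beta})^{1/2}\big).
\]
For $\beta=2$, the bound tends to zero on the bandwidth range $na^d\to\infty$, $na^{d+4}\to0$ of \citet{BF23}, except for a logarithmic margin in the second condition. In particular, it covers every power bandwidth in that range. This case uses smoothness of the censoring law. For $\beta\le1$, neither the censoring law nor the design needs to be continuous in the covariate.
\end{remark}

\subsection{Simultaneous confidence bands}\label{sub:band}

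For the supremum over time, a first moment suffices, and it may grow with the sample size.

\begin{theorem}[Simultaneous approximation]\label{thm:band}
Suppose that $\gamma\le p_j(t|x)\le1-\gamma$ for at least one pair $(t,j)$ with $t\le\theta$, and that $\E_x[N]\le\nu^\kappa$ for some $\kappa>0$. Then
\[
\sup_{0<\alpha<1}\Big|\P\Big(\sup_{t\le\theta}\|\hat p(t)-p(t|x)\|\le\hat q_\alpha\Big)-\alpha\Big|
\le C(\log\nu)^C\varepsilon_n^{1/20},
\]
where $C$ depends only on $J$, $\gamma$ and $\kappa$.
\end{theorem}

The exponent $1/20$ has not been optimized. The theorem does not assert convergence to a Gaussian process, which Proposition~\ref{prop:mix} rules out in this generality.

\appendix

\section{Proofs of stability}\label{app:A}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
For a decreasing sequence of functions, call the sum of the consecutive distances its \emph{length}, and the distance between its first and last terms its \emph{width}. Say that it has \emph{rank at least $k$} if no member of $\mathcal C_{k-1}$ lies pointwise between its first and last terms, where $\mathcal C_0=\emptyset$.

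We first show that a decreasing sequence $(f_u)$ in $\mathcal C_k$ of rank at least $k$ satisfies
\begin{equation}\label{eq:base}
\text{length}\le B_k\cdot\text{width},\qquad B_1=2,\quad B_k=2k(2\log_2M+3)\quad(k\ge2).
\end{equation}
For $k=1$, each difference is maximal at $0$ or $M$, and the sums at these points telescope. Let $k\ge2$. Each $f_u$ needs exactly $k$ lines, so the grid splits into non-empty consecutive intervals $I_{u,1},\dots,I_{u,k}$ on which $f_u$ equals its respective lines.

Suppose that $I_{u,r}$ lies entirely to the right of $I_{u',r}$. Then the first $r-1$ intervals of $f_u$ and the last $k-r$ intervals of $f_{u'}$ cover the grid. The minimum of the corresponding $k-1$ lines lies between $f_u\wedge f_{u'}$ and $f_u\vee f_{u'}$, contrary to the rank condition. For each $r$, the intervals $I_{u,r}$ therefore intersect pairwise, and so they have a common point $z_r$.

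Let $S$ consist of the grid points of the form $z_r$ or $z_r\pm2^i$, $i\ge0$. The difference $\psi=f_{u-1}-f_u$ attains its maximum at a point $y$ of some $I_{u,r}$, and it is concave and non-negative on that interval. Some $z\in S$ lies between $z_r$ and $y$ with $|z-z_r|\ge|y-z_r|/2$. Hence $\|\psi\|\le2\psi(z)\le2\sum_{z'\in S}\psi(z')$. Summing over $u$ gives \eqref{eq:base}.

We next show, by downward induction on $k$, that a decreasing sequence $(\varphi_u)_{u=0}^q$ in $\mathcal C_{J+1}$ of rank at least $k$ has length at most $B_k'$ times its width, where
\[
B'_{J+1}=B_{J+1},\qquad B'_k=(B'_{k+1}+1)(2B_k+3).
\]
The case $k=J+1$ is \eqref{eq:base}. For $k\le J$, set $u_0=0$, and let $u_i$ be the first $u>u_{i-1}$ for which some $f_i\in\mathcal C_k$ satisfies $\varphi_{u_{i-1}}\ge f_i\ge\varphi_u$. Suppose that this defines $u_1,\dots,u_r$, and put $u_{r+1}=q$.

For $i\le r$, the subsequence from $u_{i-1}$ to $u_i-1$ is a single term or has rank at least $k+1$. The same holds for the subsequence from $u_r$ to $q$. The total length is thus at most
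\[
(B'_{k+1}+1)\sum_{i=1}^{r+1}\|\varphi_{u_{i-1}}-\varphi_{u_i}\| .
\]
The terms with $i\in\{1,r,r+1\}$ are at most the width. Every other term is at most $\|f_{i-1}-f_{i+1}\|$. The sequence $(f_i)$ decreases and lies between $\varphi_0$ and $\varphi_q$, so it has rank at least $k$ and \eqref{eq:base} applies. This completes the induction. Every sequence has rank at least one, and $B'_1\le C_J(\log M)^J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
By linearity, it suffices to treat each sequence $0,g_s,A_{s+1}g_s,\dots$ separately. Its first two increments contribute at most $3\|g_s\|_w$. We may therefore consider $v_u=A_uv_{u-1}$, started from a vector $v_0\ge0$ with at most $J$ distinct positive values, and prove the bound with $\|v_0\|_w$ on the right.

For $v\ge0$ and $y\in[0,m]$, define
\[
\varphi_v(y)=\max\Big\{\sum_iw_i\lambda_iv^i:\ \lambda\in[0,1]^m,\ \sum_iw_i\lambda_i\le y\Big\}.
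\]
This function is concave and piecewise affine, its positive slopes are the positive values of $v$, and $0\le\varphi_v\le\|v\|_w$. An averaging operator $A$ is self-adjoint for the $w$-weighted inner product and maps the feasible set into itself. Thus $\varphi_{Av}\le\varphi_v$.

Put $v'=Av$ and $\psi=\varphi_v-\varphi_{v'}$, and write $w(\cdot)$ for the weight of a set. Let $B$ be a block or the complement of the union of the blocks. Let $c$ be the value of $v'$ on $B$, and let $y_1=w(\{v'>c\})$. On $[y_1,y_1+w(B)]$, the function $\varphi_{v'}$ is affine with slope $c$, so $\psi$ is concave and non-negative there.

The set $\{v'>c\}$ is a union of blocks, so $v$ and $v'$ have the same weighted sum on it. Taking $\lambda$ to be the indicator of $\{v'>c\}\cup(B\cap\{v>c\})$ gives
\[
\psi\big(y_1+w(B\cap\{v>c\})\big)\ge\sum_{i\in B}w_i(v^i-c)^+\ge\frac12\sum_{i\in B}w_i|v^i-c| .
\]
By concavity, $\psi$ is at least half this large on a closed interval of length $w(B)/2$.

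Fix $\eta\in(0,1]$ and divide $[0,m]$ into $M=\lceil2m/\eta\rceil$ equal parts. If $B$ contains an index with $w_i\ge\eta$, the interval just found contains a grid point. Consequently,
\[
\sum_{i:w_i\ge\eta}w_i|v^i-(Av)^i|\le4(J+1)\max_{\text{grid}}\psi .
\]
Applying Proposition~\ref{prop:chain} to the restrictions of the $\varphi_{v_u}$ to the grid, we obtain
\[
\sum_u\sum_{i:w_i\ge\eta}w_i|v^i_u-v^i_{u-1}|\le C_J\big(\log(3m/\eta)\big)^J\|v_0\|_w .
\]
Integration over $\eta\in(0,1]$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Take the terminal time to be $\theta$ when treating $d_i(s)$, and $t$ when treating $\bar d_i(t)$. Enumerate as $0,\dots,q$ time zero, the terminal time, all jump and censoring times between them and, in the first case, $s$. Let $z^l_u$ be the state of path $l$ at index $u$, and let $r_l$ be the index of its censoring time, truncated at $q$.

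Write $\Pi_u$ for the factor of $\hat P$ at index $u$. Let $A_u$ be the averaging operator with blocks $B_{u,j}=\{l:r_l\ge u,\ z^l_{u-1}=j\}$, whose weights are $Y_j(u)$. The matrices $\Pi_u$ and $\Pi_u^{-i}$ differ only if $u\le r_i$, and then only in row $j=z^i_{u-1}$, where
\begin{equation}\label{eq:row}
e(j)(\Pi_u-\Pi^{-i}_u)=\frac{w_i}{Y_j(u)}\big(e(z^i_u)-e(j)\Pi_u^{-i}\big).
\end{equation}
This identity also holds if $i$ is alone in its block.

\emph{The bound on $d_i(s)$.} Identify $s$ with its index, fix a state $j_0$, and let $\mu_u=e(j_0)\hat P(s,u)$. For $s<u\le q$, define $h^l_u=\mu_{u-1}(j)/Y_j(u)$ if $l\in B_{u,j}$, and $h^l_u=0$ if $r_l<u$. Set $h_s=h_{q+1}=0$ and $A_{q+1}=0$.

Fix an index $q'\in[s,q]$ and a state $k$. Let $f_u$ be entry $(z^i_u,k)$ of $\hat P^{-i}(u,q')$ for $u\le q'$, and let $f_u=f_{q'}$ afterwards. Duhamel's identity reads
\[
(\hat P-\hat P^{-i})(s,q')=\sum_{s<u\le q'}\hat P(s,u-1)(\Pi_u-\Pi^{-i}_u)\hat P^{-i}(u,q').
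\]
By \eqref{eq:row} and summation by parts, entry $(j_0,k)$ of this matrix equals
\[
w_i\sum_{s<u\le q}h^i_u(f_u-f_{u-1})=w_i\sum_{s<u\le q}(h^i_u-h^i_{u+1})(f_u-f_s).
\]
Its absolute value is at most $w_i\sum_u|h^i_{u+1}-h^i_u|$, for all $q'$ and $k$.

Since $\mu_u(j)\ge\sum_{l\in B_{u+1,j}}w_lh^l_u$, the vectors $g_{u+1}=h_{u+1}-A_{u+1}h_u$ are non-negative. Moreover, $g_{q+1}=0$ and
\[
\|g_{u+1}\|_w=\|h_{u+1}\|_w-\|h_u\|_w+\sum_{l:r_l=u}w_lh^l_u .
\]
Sum this over $s\le u<q$. As $\|h_q\|_w\le1$ and $\mu_u(j)\le1$, we get $\sum_u\|g_u\|_w\le H$. Proposition~\ref{prop:avg} and summation over $j_0$ give $\sum_iw_id_i(s)\le C_J(\log m)^JH$.

\emph{The bound on $\bar d_i(t)$.} Let $V_u$ and $V^{-i}_u$ be the $k$th columns of $\hat P(u,q)$ and $\hat P^{-i}(u,q)$. The vectors $v^l_u=V_u(z^l_u)\1_{\{r_l\ge u\}}$ satisfy
\[
v_{u-1}=A_uv_u+g_{u-1},\qquad v_q=g_q,\qquad g_u^l=v^l_u\1_{\{r_l=u\}},
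\]
and $\sum_u\|g_u\|_w\le m$. Proposition~\ref{prop:avg}, applied in reverse time, gives
\begin{equation}\label{eq:TV}
\sum_iw_i^2T_i\le C_Jm(\log m)^J,\qquad T_i=\sum_{u\le r_i}|V_u(z^i_u)-V_{u-1}(z^i_{u-1})| .
\end{equation}
Put $\delta_u=V_u-V^{-i}_u$ and $B=B_{u,j}$. We have $\sum_{l\in B}w_l(V_u(z^l_u)-V_{u-1}(j))=0$, and the same holds for $V^{-i}$ with $B\setminus\{i\}$ in place of $B$. Subtraction yields
\[
\sum_{l\in B\setminus\{i\}}w_l\delta_{u-1}(j)=\sum_{l\in B\setminus\{i\}}w_l\delta_u(z^l_u)
+\1_{\{i\in B\}}w_i\big(V_u(z^i_u)-V_{u-1}(j)\big).
\]
Take absolute values, sum over $j$, and iterate backwards from $\delta_q=0$. For every $u<q$,
\[
\sum_{l\ne i:\,r_l>u}w_l|\delta_u(z^l_u)|\le w_iT_i+\sum_{l:R^l<t}d_i(R^l).
\]
Including $l=i$ adds at most one. Now multiply by $w_i/m$, sum over $i$ and $k$, and use \eqref{eq:TV} and the first bound.
\end{proof}

\section{Bias and the non-Gaussian limit}\label{app:B}

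\begin{proof}[Proof of Proposition~\ref{prop:bias}]
By Assumption~\ref{ass:ind}, $\E[e(Z_s)\mid w,R]=\E[p(s|X)\mid w,R]$. This settles case (a). In case (b) it gives
\[
b\le C_0a^\beta+C_0\E_x\big|\E[X-x\mid w,R]\big| .
\]
Let $\phi(w,R)$ be a unit vector in the direction of the inner expectation, and let $S=\{v:K(v/a)>0\}$. Since $K$ is even,
\[
\E\big[\1_{\{w>0\}}(X-x)\cdot\phi(w,R)\big]
=\frac12\int_S\int v\cdot\phi\big(K(v/a),r\big)\,(\mu_{x+v}-\mu_{x-v})(\mathrm dr)\,\mathrm dv .
\]
The right-hand side is at most $C_0a^\beta\operatorname{Leb}(S)$, while $\P(w>0)\ge\operatorname{Leb}(S)/C_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
Let $X$, $Z_0$ and $R$ be independent and uniform on $[-1,1]$, $\{1,2\}$ and $\{1,3\}$, respectively. Given these variables, let the path be constant with probability $1-|X|$. Otherwise, let it switch state at $2\lceil|X|^{-3/2}\rceil$ independent uniform times in $(1,2)$. Then $Z_2=Z_0$, $p\equiv(1/2,1/2)$ and $\nu=n^{1/2}$. The moment statements follow by integration over $X$.

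Let $A_n$ be the proportion of the paths in the window that start in state~1, and let $B_n$ be the same proportion among those with $R=3$. After time 1, the estimator and the empirical distribution of the latter paths evolve by the same matrices. An observed jump out of $j$ multiplies their difference by $1-1/Y_j\in[0,1-1/m]$. Thus
\[
\hat p_1(2)=B_n+\Theta_n(A_n-B_n),
\]
where $\Theta_n$ is the product of these factors.

The number of switching paths in the window with $R=3$ is binomial with mean $na^2/4=1/4$. With probability tending to $e^{-1/4}$ there is none, and then $\Theta_n=1$. Otherwise $\Theta_n\le\exp(-n^{3/4}/m)$, which tends to zero in probability. The initial states are independent of the covariates, censoring times and switching times. Given those variables, the central limit theorem applies to $\nu^{1/2}(A_n-1/2)$ and $\nu^{1/2}(B_n-1/2)$, with limiting variances $1/4$ and $1/2$. This proves the claim.
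\end{proof}

If there is exactly one uncensored switching path, deleting it changes the estimate by an amount of order $\nu^{-1/2}$. The truncation in the definition of $\Delta_{ij}$ removes such terms.

\section{Proofs of normality}\label{app:C}

\subsection{Conditioning on weights and censoring times}

Condition on all weights and all censoring times, observed or not. By Chebyshev's inequality, outside an event of probability $C/\nu$,
\begin{equation}\label{eq:design}
\nu/2\le m\le2\nu,\qquad\sum_{i:R^i\ge\theta}w_i\ge\gamma m/4 .
\end{equation}
Fix such a configuration, and label the censoring times as $r_1\ge\dots\ge r_m$. The paths are now independent. Write $p^i(s)$ for the mean of $e(Z^i_s)$ and $p(s)$ for $p(s|x)$, and put
\[
b_i=\sup_{s\le\theta}\|p^i(s)-p(s)\|_1,\qquad \bar b=\frac1m\sum_ib_i,\qquad
\rho=m^{-1/2}+m^{1/2}\bar b,\qquad\ell=\log m .
\]
Unconditionally, $\sum_ib_i$ has mean $\nu b$, so the mean of $\rho$ on the event \eqref{eq:design} is at most $2\varepsilon_n$. By Jensen's inequality, it suffices to prove both theorems conditionally, with $(m,\rho)$ in place of $(\nu,\varepsilon_n)$. We may assume that $m$ is large and $\ell^{J+3}\rho$ is small, since the bounds are otherwise trivial. In particular, $\bar b\le m^{-1/2}/\ell$.

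A statement holds \emph{with high probability} if it fails with probability at most $Cm^{-D}$, where $D$ may be fixed arbitrarily in advance. The positive constants $c$ and $C$ depend only on $J$, $\gamma$ and $D$. Polynomially many such statements therefore hold simultaneously with high probability. Define
\[
y_i=\frac1m\sum_{k:r_k<\theta}d_i(r_k),\qquad L=\ell^{J+1}m^{1/2}\rho .
\]

\begin{lemma}\label{lem:H}
There is a constant $C_1$ such that the following hold with high probability. For every $r_k<\theta$, $s\in\{r_k,r_k-\}$ and state $j$,
\begin{equation}\label{eq:occ}
p_j(s)\ge C_1(\ell/m+\bar b)\quad\Longrightarrow\quad\sum_{l:r_l\ge\theta}w_l\1_{\{Z^l_s=j\}}\ge c\,m\,p_j(s).
\end{equation}
For all $s,t\le\theta$,
\begin{equation}\label{eq:infl}
\sum_iw_i\big(d_i(s)+\bar d_i(t)+y_i\big)\le CL .
\end{equation}
\end{lemma}

\begin{proof}
The sum in \eqref{eq:occ} has mean at least $\gamma mp_j(s)/4-m\bar b$, so \eqref{eq:occ} follows from Bernstein's inequality \eqref{eq:bern}. On this event, the term of $H$ with index $k$ is at most $f_k(Z^k_{r_k-})$. Here $f_k(j)=1$ if $p_j(r_k-)<C_1(\ell/m+\bar b)$, and $f_k(j)=1\wedge(cmp_j(r_k-))^{-1}$ otherwise. These variables are independent, lie in $[0,1]$, and have means at most $b_k+C(\ell/m+\bar b)$. By \eqref{eq:bern}, $H\le C(\ell+m\bar b)\le C\ell m^{1/2}\rho$ with high probability. Theorem~\ref{thm:stab} now gives \eqref{eq:infl}.
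\end{proof}

\subsection{An exact representation}

The first identity in \eqref{eq:rep} below is a weighted version of the identity of \citet[Theorem~1]{Mao26}, with the empirical law of all censoring times as the working censoring law. We derive it in a form that allows ties and deletions.

Fix $(t,j)$. Put $W_k=\sum_{i\le k}w_i$, $m_t=\#\{i:r_i\ge t\}$ and $\mathcal I=\{m_t+1,\dots,m\}$. For $k$ with $r_k<\theta$, define
\[
c_{kk}=\frac{w_k}{W_k},\qquad c_{ik}=-w_i\Big(\frac1{W_{k-1}}-\frac1{W_k}\Big)\quad(i<k),\qquad c_{ik}=0\quad(i>k).
\]
Introduce an extra index $0$ with $r_0=t$ and $c_{i0}=w_i\1_{\{i\le m_t\}}/W_{m_t}$. Unspecified sums over $k$ run over $\mathcal I\cup\{0\}$. We have $\sum_ic_{i0}=1$, and \eqref{eq:design} gives
\begin{equation}\label{eq:coef}
\begin{gathered}
\sum_kc_{ik}=\frac{w_i}W,\qquad\sum_k|c_{ik}|\le\frac{Cw_i}m,\\
\sum_ic_{ik}=0,\qquad\sum_i|c_{ik}|\le\frac Cm,\qquad|c_{ik}|\le\frac{Cw_i}{m^2}\quad(i\ne k)\qquad\text{for }k\in\mathcal I .
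\end{gathered}
\end{equation}
For a function $v$ from $[0,t]$ to column vectors, let
\[
\Gamma_i(v)=\sum_kc_{ik}e(Z^i_{r_k})v_{r_k},\qquad
\xi_i(v)=\sum_kc_{ik}\big(e(Z^i_{r_k})-p^i(r_k)\big)v_{r_k},
\]
and let $\Gamma=\sum_i\Gamma_i$ and $U=\sum_i\xi_i$. Then
\begin{equation}\label{eq:split}
U(v)=\sum_kS_kv_{r_k},\qquad
\Gamma(v)=p(t)v_t+U(v)+\sum_kB_kv_{r_k},\qquad\sum_k\|B_k\|_1\le C\bar b,
\end{equation}
where $S_k=\sum_ic_{ik}(e(Z^i_{r_k})-p^i(r_k))$ and $B_k=\sum_ic_{ik}(p^i(r_k)-p(r_k))$.

Let $V_s$ and $V_s^{-i}$ be the $j$th columns of $\hat P(s,t)$ and $\hat P^{-i}(s,t)$, and let $\delta^i=V-V^{-i}$. We claim that
\begin{equation}\label{eq:rep}
\hat p_j(t)=\Gamma(V),\qquad(1-w_i/W)\,\hat p^{-i}_j(t)=\Gamma(V^{-i})-\Gamma_i(V^{-i}).
\end{equation}
Indeed, with $v^l(s)=e(Z^l_s)v_s$ and $r_{m+1}=0$, summation by parts gives
\[
\Gamma_l(v)=\frac{w_l}Wv^l(0)+\sum_{k=l}^m\frac{w_l}{W_k}\big(v^l(r_k\wedge t)-v^l(r_{k+1}\wedge t)\big).
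\]
On $(r_{k+1},r_k]$, exactly the paths $1,\dots,k$ are at risk, and $\hat P$ carries their weighted empirical distribution forward. For $v=V$, the terms with a given $k$ therefore sum to zero over $l\le k$. For $v=V^{-i}$, the same holds with $l=i$ omitted. This proves \eqref{eq:rep}.

Since $\delta^i_t=0$, and $\delta^i_{r_i}=0$ for $i\in\mathcal I$, it follows from \eqref{eq:coef} that
\begin{equation}\label{eq:small}
|\xi_i(\delta^i)|+|\Gamma_i(\delta^i)|\le Cw_iy_i/m,\qquad\sum_l|\xi_l(\delta^i)|\le Cy_i .
\end{equation}
These bounds remain true if any terms are dropped from the sums over $k$.

\begin{lemma}\label{lem:main}
The following hold with high probability.
\begin{enumerate}
\item[(a)] $|U(V)|\le C(\ell/m)^{1/2}$ and $|\hat p_j(t)-p_j(t)-U(V)|\le C\bar b$.
\item[(b)] $\sum_iw_i|U(\delta^i)|\le C\ell^{J+2}\rho$.
\item[(c)] $\sum_iw_i|\Delta_{ij}(t)-\xi_i(V)|\le C\ell^{J+2}\rho$.
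\item[(d)] If $\gamma\le p_j(t)\le1-\gamma$, then $\sum_i\xi_i(V)^2\ge c_0/m$ for a constant $c_0>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $k\ge1$ with $r_k<\theta$, write $S_k=S_k'+S_k''$, where $S'_k$ is the term with $i=k$. By Hoeffding's inequality, with high probability,
\begin{equation}\label{eq:hoef}
\|S_0\|_1\le C(\ell/m)^{1/2},\qquad\|S''_k\|_1\le C\ell^{1/2}m^{-3/2}.
\end{equation}
The matrices $\hat P(r_k,t)$ and $\hat P^{-i}(r_k,t)$ depend only on $Z^1,\dots,Z^{k-1}$. They are thus predictable when the paths are revealed in order. Let $v_k\in[0,1]^J$ be predictable, and let $\mathcal I'$ be a deterministic set of indices $k\ge1$ with $r_k<\theta$. The variables $S'_kv_k$ are martingale differences bounded by $C/m$. By the Azuma--Hoeffding inequality and \eqref{eq:hoef}, with high probability,
\begin{equation}\label{eq:azuma}
\Big|\sum_{k\in\mathcal I'}S_kv_k\Big|\le C(\ell|\mathcal I'|)^{1/2}/m .
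\end{equation}
Together with \eqref{eq:split} and \eqref{eq:rep}, this proves (a).

(b) Call a state $z$ \emph{rare} at $k\in\mathcal I$ if $p_z(r_k)<m^{-1/2}+b_k$. The probability that $Z^k_{r_k}$ is rare at $k$ is at most $C(m^{-1/2}+b_k)$. By \eqref{eq:bern} and \eqref{eq:hoef}, with high probability,
\[
\sum_{k\in\mathcal I}\Big(\sum_{z\text{ rare at }k}|S'_k(z)|+\|S''_k\|_1\Big)\le C(\ell/m)^{1/2}.
\]
By \eqref{eq:infl}, these coefficients contribute at most $CL(\ell/m)^{1/2}$ to the sum in (b).

What remains of $U(\delta^i)$ is the martingale sum $M_i=\sum_{k\in\mathcal I}S'_k\tilde\delta^i_k$, where $\tilde\delta^i_k$ is $\delta^i_{r_k}$ with its rare coordinates set to zero. A state $z$ that is not rare at $k$ satisfies the premise of \eqref{eq:occ}, and also $p^k_z(r_k)\le2p_z(r_k)$. On the event of Lemma~\ref{lem:H}, we therefore have
\[
\sum_zp^k_z(r_k)|\tilde\delta^i_k(z)|\le C\bar d_i(t),\qquad\|\tilde\delta^i_k\|\le Cm^{1/2}\bar d_i(t).
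\]
Since also $\|\tilde\delta^i_k\|\le d_i(r_k)$, the predictable quadratic variation satisfies $\langle M_i\rangle\le C\bar d_i(t)y_i/m$. On the same event,
\[
\omega_i:=\langle M_i\rangle^{1/2}+\max_{k\in\mathcal I}2c_{kk}\|\tilde\delta^i_k\|\le Cm^{-1/2}\big(\bar d_i(t)+y_i\big).
\]
For fixed $\lambda>0$, apply Freedman's inequality after deleting the increments whose predictable bound $2c_{kk}\|\tilde\delta^i_k\|$ exceeds $\lambda$. With high probability, $\omega_i\le\lambda$ then implies $|M_i|\le C\ell\lambda$. We always have $\omega_i\le Cm^{-1/2}\le1$. A union bound over $i$ and the dyadic $\lambda\in[m^{-2},1]$ gives $|M_i|\le C\ell(\omega_i+m^{-2})$. Thus $\sum_iw_i|M_i|\le C\ell Lm^{-1/2}$ by \eqref{eq:infl}, which proves (b).

(c) We have $\hat p(s)V_s=\hat p_j(t)$ for $s\le t$. By \eqref{eq:coef}--\eqref{eq:rep},
\begin{align*}
&(1-w_i/W)\big(\hat p_j(t)-\hat p^{-i}_j(t)\big)-\xi_i(V)\\
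&\qquad=U(\delta^i)+\sum_kB_k\delta^i_{r_k}-\Gamma_i(\delta^i)+\sum_kc_{ik}\big(p^i(r_k)-\hat p(r_k)\big)V_{r_k}.
\end{align*}
Take absolute values, multiply by $w_i$ and sum over $i$. The first term is covered by (b). The second and third contribute at most $CL\bar b$ and $CL/m$. Part (a), applied at every $r_k$ and every state, bounds the last contribution by $C((\ell/m)^{1/2}+\bar b)$. This proves (c) before truncation. For large $m$ we have $|\xi_i(V)|\le Cw_i/m\le w_i\ell/W$, so truncation cannot increase the distance to $\xi_i(V)$.

(d) Consider the indices with $r_i\ge\theta$. For these, $c_{ik}/w_i$ does not depend on $i$. Hence $\xi_i(V)/w_i=\Gamma_i(V)/w_i-\zeta+O(b_i/m)$ for a common random variable $\zeta$. Furthermore, $c_{ik}\le0$ for $k\in\mathcal I$, and $0\le V\le1$. So $\Gamma_i(V)/w_i\ge1/W\ge1/m$ if $Z^i_t=j$, and $\Gamma_i(V)\le0$ otherwise.

Throughout at least one of these two groups, we must therefore have $|\xi_i(V)|\ge w_i(1/2-Cb_i)/m$. By \eqref{eq:bern}, both groups have weight at least $cm$ with high probability. Then $\sum_i|\xi_i(V)|\ge c/2-C\bar b$, and the Cauchy--Schwarz inequality gives (d).
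\end{proof}

Both $|\Delta_{ij}(t)|$ and $|\xi_i(V)|$ are at most $C\ell w_i/m$. If primes refer to a second pair $(t',j')$, part (c) therefore gives, with high probability,
\begin{equation}\label{eq:cov}
m\Big|\sum_i\Delta_{ij}(t)\Delta_{ij'}(t')-\sum_i\xi_i(V)\xi'_i(V')\Big|\le C\ell^{J+3}\rho .
\end{equation}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:BE}]
Define
\begin{gather*}
Q=\frac{c_0}m\vee\sum_l\xi_l(V)^2,\qquad Q_i=\frac{c_0}m\vee\sum_{l\ne i}\xi_l(V^{-i})^2,\\
T=\frac{U(V)}{\sqrt Q},\qquad T_i=\frac{\sum_{l\ne i}\xi_l(V^{-i})}{\sqrt{Q_i}},\qquad\eta_i=\frac{\xi_i(V^{-i})}{\sqrt{Q_i}} .
\end{gather*}
Then $T_i$ does not depend on $Z^i$, the variable $\eta_i$ has mean zero given the other paths, and $|\eta_i|\le Cw_im^{-1/2}$. By \eqref{eq:small}, $|Q-Q_i|\le C(m^{-2}+y_i/m)$. Using \eqref{eq:infl} and \eqref{eq:small}, we obtain with high probability
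\[
\sum_iw_i|Q^{-1/2}-Q_i^{-1/2}|\le CLm^{1/2},\qquad
\sum_i\big|\eta_i-\xi_i(V)Q^{-1/2}\big|\le CLm^{-1/2}.
\]
By Lemma~\ref{lem:main}(d), it follows that $|T-\sum_i\eta_i|+|1-\sum_i\eta_i^2|\le CLm^{-1/2}$. Moreover,
\[
T-T_i-\eta_i=U(V)(Q^{-1/2}-Q_i^{-1/2})+U(\delta^i)Q_i^{-1/2},
\]
so parts (a) and (b) of that lemma give $\sum_i|\eta_i||T-T_i-\eta_i|\le C\ell^{J+2}\rho$.

These three errors never exceed $Cm$. Taking $D=2$, the same bounds hold for their expectations. By Lemma~\ref{lem:stein1}, $T$ is within Kolmogorov distance $C\ell^{J+2}\rho$ of $\Phi$.

Finally, Lemma~\ref{lem:main}(a), (d) and \eqref{eq:cov} show that, with high probability,
\[
\frac{\hat p_j(t)-p_j(t)}{\hat\sigma_j(t)}=\big(T+O(\rho)\big)\big(1+O(\ell^{J+3}\rho)\big),
\]
with deterministic constants. The theorem follows because $\Phi'(z)$ and $z\Phi'(z)$ are bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
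Constants may now depend on $\kappa$, and $\lesssim$ denotes inequality up to a factor $C\ell^C$. Put $h=\rho^{1/10}$. We may assume that $h$ is smaller than any fixed negative power of $\ell$. In Steps 1 and 2, time is restricted to a deterministic set $\mathcal T$ of at most $m^C$ points, which contains the time in the hypothesis. Vectors are indexed by $(t,j)\in\mathcal T\times\{1,\dots,J\}$. Put $\hat T=m^{1/2}(\hat p-p)$ and $\hat\Sigma=m\sum_i\Delta_i^{\otimes2}$.

\emph{Step 1: reduction to few time points.} Mark time zero and every $\lceil h^3m\rceil$th of the ordered censoring times below $\theta$. There are at most $2h^{-3}$ marks. Let $u(t)$ be the last mark strictly before $t$, with $u(0)=0$. At most $h^3m$ indices satisfy $u(t)<r_k<t$. Let $\tilde\xi_i$ be the vector whose coordinate $(t,j)$ is $m^{1/2}\xi_i$ with these indices omitted. Define
\begin{gather*}
T=\sum_l\tilde\xi_l(V),\qquad\Sigma=\sum_l\tilde\xi_l(V)^{\otimes2},\qquad\eta_i=\tilde\xi_i(V^{-i}),\\
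T_i=\sum_{l\ne i}\tilde\xi_l(V^{-i}),\qquad\Sigma_i=\sum_{l\ne i}\tilde\xi_l(V^{-i})^{\otimes2}.
\end{gather*}
By \eqref{eq:coef}, \eqref{eq:azuma}, \eqref{eq:cov} and Lemma~\ref{lem:main}(a), with high probability,
\begin{equation}\label{eq:approx}
\|\hat T-T\|\lesssim h^{3/2},\qquad\|\hat\Sigma-\Sigma\|\lesssim h^3 .
\end{equation}
The same estimates and Lemma~\ref{lem:main}(d) show that both matrices then have a diagonal entry of at least $c_0/2$.

We have $\|\eta_i\|\le Cw_im^{-1/2}$, and \eqref{eq:small} gives
\[
\|\eta_i-\tilde\xi_i(V)\|\le Cw_iy_im^{-1/2},\qquad\|\Sigma-\Sigma_i\|\le C(m^{-1}+y_i).
\]
For a mark $u$, let $\Xi(u)=\sum_{k\ge1:r_k\le u}S_k\hat P(r_k,u)$, and define $\Xi_i(u)$ in the same way with $\hat P^{-i}$. With $u=u(t)$, the part of $T-T_i-\eta_i$ belonging to time $t$ is
\[
m^{1/2}\big(\Xi(u)\hat P(u,t)-\Xi_i(u)\hat P^{-i}(u,t)\big).
\]
Consequently,
\[
\sum_i\|\eta_i\|\,\|T-T_i-\eta_i\|\le C\sum_{\text{marks }u}\ \sum_iw_i\big(\|\Xi(u)-\Xi_i(u)\|_1+\|\Xi(u)\|_1d_i(u)\big).
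\]
The coordinates of $\Xi(u)-\Xi_i(u)$ are the variables $U(\delta^i)$ for the terminal time $u$. By Lemma~\ref{lem:main}(b), \eqref{eq:azuma} and \eqref{eq:infl}, the right-hand side is $\lesssim h^{-3}\rho=h^7$ with high probability. The other terms in the error $\epsilon'$ of Lemma~\ref{lem:stein2} are $\lesssim\rho$ with high probability, by the preceding bounds and \eqref{eq:infl}. All terms are always at most $Cm$. Hence $\epsilon'\lesssim h^7$.

\emph{Step 2: smoothing the coverage event.} For a covariance matrix $\Omega$, let $G_\Omega$ be centered Gaussian with that covariance, and let $F_\Omega$ be the distribution function of $\|G_\Omega\|$. If $\Omega$ has a diagonal entry of at least $c_0/2$, then
\begin{equation}\label{eq:anti}
\sup_z\big(F_\Omega(z+h)-F_\Omega(z)\big)\lesssim h^{1/2}.
\end{equation}
To see this, take $z_0=C(h\ell)^{1/2}$. With probability at least $1-1/m$, all coordinates of variance below $h$ are at most $z_0$ in absolute value. Also $F_\Omega(z_0)\le Cz_0$. Outside these two exceptional events, the maximum is attained at a coordinate of variance at least $h$, and Nazarov's inequality gives \eqref{eq:anti}.

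Let $M$ be the dimension, $\lambda=\log(2M)/h$, and
\[
\sm(y)=\lambda^{-1}\log\sum_{k=1}^M2\cosh(\lambda y_k).
\]
This is the smooth maximum used by \citet{CCK13}. It satisfies $\|y\|\le\sm(y)\le\|y\|+h$ and $\|\nabla^r\sm\|_1\le C\lambda^{r-1}$ for $1\le r\le3$. Fix a smooth non-increasing function $\chi$ equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. Set
\[
\pi(y,\Omega)=\E\chi\Big(\frac{\sm(G_\Omega)-\sm(y)}h\Big),\qquad
f(y,\Omega)=\chi\Big(\frac{\pi(y,\Omega)-\alpha}h\Big),\qquad\alpha\in\R .
\]
Then
\begin{equation}\label{eq:sand}
F_\Omega(\|y\|-h)\le\pi(y,\Omega)\le F_\Omega(\|y\|+2h).
\end{equation}
The chain rule gives $\|\nabla^r\pi\|_1\lesssim h^{-r}$ for $r\le3$, with derivatives taken in $y$. By \eqref{eq:interp}, $\pi$ and $\nabla\pi$ are Lipschitz in $\Omega$, from $\|\cdot\|$ to $\|\cdot\|_1$, with constants $\lesssim h^{-2}$ and $\lesssim h^{-3}$. So $f$ satisfies the conditions of Lemma~\ref{lem:stein2} with $B\lesssim h^{-6}$, and
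\[
|\E f(T,\Sigma)-\E f(G_\Sigma,\Sigma)|\lesssim h .
\]
Given $\Sigma\ne0$, the variable $F_\Sigma(\|G_\Sigma\|)$ is uniform on $(0,1)$. By \eqref{eq:anti} and \eqref{eq:sand}, $\pi(T,\Sigma)$ is therefore within Kolmogorov distance $\lesssim h^{1/2}$ of the uniform law. By \eqref{eq:approx}--\eqref{eq:sand}, with high probability,
\[
|F_{\hat\Sigma}(\|\hat T\|)-\pi(T,\Sigma)|\lesssim h^{1/2}+h^{-1}h^{3/2}+h^{-2}h^3\lesssim h^{1/2}.
\]
Thus $F_{\hat\Sigma}(\|\hat T\|)$ is within Kolmogorov distance $\lesssim\rho^{1/20}$ of the uniform law. For $\hat\Sigma\ne0$, the function $F_{\hat\Sigma}$ is continuous and strictly increasing on $[0,\infty)$, so the coverage event is $\{F_{\hat\Sigma}(\|\hat T\|)\le\alpha\}$. This proves the assertion on $\mathcal T$. By \eqref{eq:anti}, it remains true if $\|\hat T\|$ is perturbed by $O(\rho)$.

\emph{Step 3: the whole interval.} Let $\mu$ be the sum of the conditional mean jump measures of the $m$ paths on $(0,\theta]$. By Markov's inequality, we may add to \eqref{eq:design} that its total mass is at most $\nu^{\kappa+2}\le m^q$, where $q=\lceil2\kappa+4\rceil$.

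Partition $[0,\theta]$ by at most $m^C$ points so that each open cell has $\mu$-mass at most $m^{-q-1}$. Include the endpoints, all censoring times below $\theta$, and the time in the hypothesis. The probability that two different paths jump in the same open cell is at most $\sum\mu(\text{cell})^2\le1/m$. The probability that some path has more than $m^{q+1}$ jumps is also at most $1/m$.

Choose $m^{q+1}$ fixed points in each open cell. Modify each path by moving its $r$th jump in a cell to the $r$th fixed point, merging any excess jumps at the last point. The modified paths are independent, and each $b_i$ changes by at most $2m^{-q-1}$. Steps 1 and 2 apply to them, with $\mathcal T$ consisting of all partition points and fixed points.

Outside the two exceptional events, the modification preserves the order of all jumps and censorings. On each cell together with its left endpoint, the original vector $(\hat p,\hat p^{-1},\dots,\hat p^{-m})$ then takes exactly the values that the modified vector takes at the points of $\mathcal T$ there. The two vectors also agree at $\theta$. Hence the critical values coincide.

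On each such half-open cell, $p$ oscillates by at most $2\bar b+2m^{-q-1}$, as is seen by comparison with a $p^i$ for which $b_i\le\bar b$. Therefore $m^{1/2}\sup_{t\le\theta}\|\hat p(t)-p(t)\|$ differs by $O(\rho)$ from the modified statistic $\|\hat T\|$. This completes the proof.
\end{proof}

\section{Normal approximation with a random variance}\label{app:D}

Besides the Hoeffding and Azuma--Hoeffding inequalities, we use four standard facts.

By Bernstein's inequality, a sum $S$ of independent variables in $[0,1]$ satisfies
\begin{equation}\label{eq:bern}
\tfrac12\E S-C_D\log m\le S\le2\E S+C_D\log m
\end{equation}
with probability at least $1-2m^{-D}$.

By the inequality of \citet{Fr75}, a sum $M$ of martingale differences bounded by $\lambda$ in absolute value satisfies
\[
\P(|M|\ge z,\ \langle M\rangle\le\lambda^2)\le2\exp\big(-z^2/(2\lambda^2+2\lambda z)\big).
\]

By Nazarov's inequality \citep{CCK17}, the maximum of $M$ centered, jointly Gaussian variables with variances at least $\sigma^2$ falls in any given interval of length $h$ with probability at most $h(\sqrt{2\log M}+2)/\sigma$.

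Finally, Gaussian interpolation gives, for $f$ with bounded continuous second derivatives,
\begin{equation}\label{eq:interp}
|\E f(G_\Omega)-\E f(G_{\Omega'})|\le\tfrac12\|\Omega-\Omega'\|\sup_y\|\nabla^2f(y)\|_1 .
\end{equation}

The next two lemmas adapt known forms of Stein's method. The first combines a leave-one-out coupling \citep{CR10} with the zero-bias construction of \citet{GR97}. The second uses Slepian--Stein interpolation as in \citet{CCK13}, but lets the test function depend on a random covariance matrix.

In both lemmas, $T$, $T_i$, $\eta_i$, $\Sigma$ and $\Sigma_i$ are bounded functions of independent $Z^1,\dots,Z^m$. The quantities $T_i$ and $\Sigma_i$ do not depend on $Z^i$, and $\E[\eta_i\mid Z^l,\,l\ne i]=0$.

\begin{lemma}\label{lem:stein1}
Suppose that $T$, $T_i$ and $\eta_i$ are real and that $|\eta_i|\le B$. Then $\sup_z|\P(T\le z)-\Phi(z)|\le\epsilon+5B$, where
\[
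\epsilon=\E\Big[\Big|T-\sum_i\eta_i\Big|+\Big|1-\sum_i\eta_i^2\Big|+\sum_i|\eta_i||T-T_i-\eta_i|\Big].
\]
\end{lemma}

\begin{proof}
We may assume that $\epsilon\le1$. Given the data, draw $I$ with probabilities proportional to $\eta_i^2$, arbitrarily if these all vanish. Let $T^*=T-\upsilon\eta_I$, where $\upsilon$ is independent and uniform on $(0,1)$. If $g$ is absolutely continuous and $|g|,|g'|\le1$, then $\E[\eta_ig(T_i)]=0$ and
\[
\E\sum_i\eta_i\big(g(T)-g(T-\eta_i)\big)=\E\Big[g'(T^*)\sum_i\eta_i^2\Big].
\]
Hence $|\E[Tg(T)]-\E g'(T^*)|\le\epsilon$. The choice $g(y)=(-1)\vee(y\wedge1)$ gives $\E|T|\le3$.

The equation $g'(y)-yg(y)=\1_{\{y\le z\}}-\Phi(z)$ has a solution with $|g|,|g'|\le1$ \citep[Lemma~2.3]{CGS11}. For this solution,
\[
|\P(T^*\le z)-\Phi(z)|\le\epsilon+\E|Tg(T)-T^*g(T^*)|\le\epsilon+B(1+\E|T|).
\]
Since $|T-T^*|\le B$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:stein2}
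Suppose that $T$, $T_i$ and $\eta_i$ are vectors and that $\Sigma$ and $\Sigma_i$ are covariance matrices. Let $f(y,\Omega)$ be bounded and three times continuously differentiable in $y$, with $\|\nabla^rf\|_1\le B$ for $r=1,2,3$ and
\[
\|\nabla f(y,\Omega)-\nabla f(y,\Omega')\|_1\le B\|\Omega-\Omega'\| .
\]
Given the data, let $G_\Sigma$ be centered Gaussian with covariance $\Sigma$. Then $|\E f(T,\Sigma)-\E f(G_\Sigma,\Sigma)|\le2B\epsilon'$, where
\[
\epsilon'=\E\Big[\Big\|T-\sum_i\eta_i\Big\|+\Big\|\Sigma-\sum_i\eta_i^{\otimes2}\Big\|
+\sum_i\|\eta_i\|\big(\|T-T_i-\eta_i\|+\|\Sigma-\Sigma_i\|+\|\eta_i\|^2\big)\Big].
\]
\end{lemma}

\begin{proof}
For $0<s<1$, put $g(y,\Omega)=\E\nabla f(sy+\sqrt{1-s^2}\,G_\Omega,\Omega)$. Gaussian integration by parts, conditionally on the data, gives
\[
\frac{\mathrm d}{\mathrm ds}\E f\big(sT+\sqrt{1-s^2}\,G_\Sigma,\Sigma\big)
=\E\big[T\cdot g(T,\Sigma)-\langle\Sigma,\nabla g(T,\Sigma)\rangle\big].
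\]
The function $g$ and its first two derivatives are bounded by $B$ in $\|\cdot\|_1$. Applying \eqref{eq:interp} to $v\cdot\nabla f$ for $\|v\|\le1$ shows that $\|g(y,\Omega)-g(y,\Omega')\|_1\le2B\|\Omega-\Omega'\|$.

In the first term on the right, replace the factor $T$ by $\sum_i\eta_i$, and subtract $\sum_i\E[\eta_i\cdot g(T_i,\Sigma_i)]=0$. Next replace $(T_i,\Sigma_i)$ by $(T-\eta_i,\Sigma)$. This leaves
\[
\sum_i\E\big[\eta_i\cdot\big(g(T,\Sigma)-g(T-\eta_i,\Sigma)\big)\big].
\]
By Taylor's formula, this is within $B\sum_i\E\|\eta_i\|^3$ of $\E\langle\sum_i\eta_i^{\otimes2},\nabla g(T,\Sigma)\rangle$. Finally, replace $\sum_i\eta_i^{\otimes2}$ by $\Sigma$. The errors add up to at most $2B\epsilon'$, and integration over $s$ proves the lemma.
\end{proof}

\end{document}
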